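# A BARRIER-BASED SMOOTHING THAT APPROXIMATES SUPERLINEARLY WHEREVER THE EUCLIDEAN PROJECTOR IS SEMISMOOTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua and Hien proved that the barrier-based smoothing of a Euclidean projector approximates superlinearly if the barrier has a finite parameter and a definable gradient. We ask whether a condition on the projector alone is enough. For every closed convex set with nonempty interior, we construct a $C^\infty$ barrier with parameter at most $1$ whose smoothing approximates superlinearly at every point where the projector is semismooth. Semismoothness of order $\gamma$ gives approximation of order $1+\gamma$ off the boundary of the set, and of order $1+\gamma/2$ on it. For continuously differentiable monotone variational inequalities, this yields local superlinear convergence of a smoothing Newton continuation algorithm under semismoothness and nonsingularity assumptions that do not involve the barrier. We then prove two obstructions. Some convex set in $\mathbb R^3$ has an everywhere strongly semismooth projector, but no self-concordant barrier whose smoothing approximates superlinearly at all points. Some convex set in $\mathbb R^4$, given by four linear inequalities and one quadratic inequality, has no convex $C^2$ barrier whose smoothing is Jacobian consistent at all points.

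**Key words.** variational inequalities, barrier-based smoothing approximation, semismoothness, self-concordant barrier, Jacobian consistency

**AMS subject classifications.** 90C33, 65K05, 49J52, 90C51

## 1. Introduction

Let $X$ be a closed convex set with nonempty interior in a finite-dimensional Euclidean space $\mathbb E$, and let $\Pi$ be the Euclidean projector onto $X$. Given $F:\mathbb E\to\mathbb E$, the variational inequality $VI(X,F)$ asks for $x\in X$ with $\langle F(x),x'-x\rangle\ge0$ for all $x'\in X$. Its solutions correspond to the zeros of the natural map
$$G^{\rm nat}(x,y)=\big(x-\Pi(x-y),\;F(x)-y\big).$$
Smoothing Newton methods replace $\Pi$ by a differentiable map $p(\cdot,\mu)$ and drive $\mu$ to zero.

Two constructions of $p$ apply to general $X$. Qi and Sun [16, 18] convolve $\Pi$ with a kernel. The resulting Jacobians are averages of Jacobians of $\Pi$, and the only regularity of $X$ needed for superlinear convergence is semismoothness of $\Pi$. With a compactly supported kernel this smoothing is also Jacobian consistent in the sense of Chen, Qi, and Sun [3]. Chua and Li [5], for cones, and Chua and Hien [4], for general sets, instead take a barrier $f$ on $X$ and define $p$ by
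$$p(z,\mu)+\mu^2\nabla f(p(z,\mu))=z. \tag{1.1}$$

The known convergence results for (1.1) rest on properties of the barrier or of a description of $X$. Qi and Sun [16] treat the logarithmic barrier of finitely many smooth constraints under the linear independence constraint qualification. Chua and Hien [4] prove superlinear approximation when $f$ has a finite parameter and $\nabla f$ is definable in an o-minimal structure. They obtain an unspecified order $1+\gamma$ when the structure is polynomially bounded. They show that the universal barrier has a definable gradient if $X$ is proper and definable in $\mathbb R_{\rm an}^{\mathbb R_{\rm alg}}$, and leave other definable sets open. Their later paper [10] develops an inexact continuation method and applies it to several specific classes of sets.

We ask the following question. *Does every convex set have a barrier whose smoothing is as good as its projector allows?* The difficulty is that one function $f$ must serve for all $\mu$. A single Hessian $\nabla^2f(x)$ determines the Jacobians of $p$ along the whole ray $\{x+\mu^2\nabla f(x):\mu>0\}$, so these Jacobians cannot be chosen independently.

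For superlinear approximation the answer is yes. Theorem 3.3 gives, for every $X$, one barrier with parameter at most $1$ whose smoothing approximates superlinearly wherever $\Pi$ is semismooth. Semismoothness of order $\gamma$ yields order $1+\gamma$ off the boundary of $X$, and order $1+\gamma/2$ on it. The condition on $\Pi$ that is actually used is also necessary (Proposition 2.2).

The theorem covers sets definable in any o-minimal structure, since their projectors are semismooth [1], as well as sets that are not definable. It gives quadratic approximation off the boundary whenever $\Pi$ is strongly semismooth, as it is for the operator norm and nuclear norm cones [7]. The construction combines the averaging idea of Qi and Sun with a sup-convolution of the kind used by Lasry and Lions [11]. Like the universal barrier, it involves a multivariate integral, and we make no claim about the cost of evaluating it.

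For two stronger requirements the answer is no.

The first is self-concordance. The universal and entropic barriers have this property [14, 12, 2], and it underlies a recent polynomial complexity bound for smoothing Newton methods on symmetric cones [6]. Theorem 5.1 gives a set in $\mathbb R^3$ whose projector is strongly semismooth everywhere, and on which every self-concordant barrier fails to give superlinear approximation at some point. In particular, for the universal barrier, definability of $X$ cannot be replaced by semismoothness of $\Pi$.

The second is Jacobian consistency. It was used in [9], and the analysis in [4] was designed to avoid it. Our barrier is Jacobian consistent at all points at one prescribed positive distance from $X$. Theorem 6.1 gives a set in $\mathbb R^4$ and two points on one normal ray such that no barrier is Jacobian consistent at both.

Section 2 collects definitions and basic facts. Section 3 constructs the barrier, and section 4 applies it to the smoothing Newton continuation algorithm. Sections 5 and 6 prove the two obstructions.

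### 1.1. Notation

We write $\mathbb B$ for the closed unit ball, $\operatorname{bd}X$ for the boundary of $X$, and $\mathbf J$ for derivatives of maps. Self-adjoint maps are ordered by $\preceq$, and $A[\xi]$ means $\langle \xi,A\xi\rangle$. We write $\alpha\asymp\beta$ if $\alpha/\beta$ lies between two positive constants. The letter $C$ denotes constants that may change from line to line.

The set of points where $\Pi$ is differentiable is $D$. The set of limits of $\mathbf J\Pi(y)$ as $y\to z$ in $D$ is $\partial_B\Pi(z)$. Its convex hull is the Clarke generalized Jacobian $\partial\Pi(z)$.

## 2. Background

### 2.1. Smoothing approximations

A *barrier* on $X$ is a convex $C^2$ function on $\operatorname{int}X$ that tends to $+\infty$ at every boundary point. It has *parameter at most $\vartheta$* if $\langle\nabla f(x),\xi\rangle^2\le\vartheta\nabla^2f(x)[\xi]$ for all $x$ and $\xi$. For $\mu>0$, equation (1.1) has a unique solution, and
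$$\mathbf J_zp(z,\mu)=\big(I+\mu^2\nabla^2f(p(z,\mu))\big)^{-1}.$$
Set $p(\cdot,0)=\Pi$. By [4, Theorems 3.1 and 3.4], $p$ is continuous, and it is $\sqrt\vartheta$-Lipschitz in $\mu$ if $f$ has parameter at most $\vartheta$. It is nonexpansive in $z$.

For $\bar z\in\mathbb E$ and $\mu>0$, define the residual
$$\mathcal R_{\bar z}(z,\mu)=p(z,\mu)-\Pi(\bar z)-\mathbf J_zp(z,\mu)(z-\bar z).$$
Following [16, 4], $p$ *approximates superlinearly at $\bar z$* if
$$\|\mathcal R_{\bar z}(z,\mu)\|=o(\|z-\bar z\|)+O(\mu)\qquad\text{as }(z,\mu)\to(\bar z,0).$$
It *approximates with order $1+\gamma$* if the first term can be replaced by $O(\|z-\bar z\|^{1+\gamma})$. It is *Jacobian consistent at $\bar z$* if every limit point of $\mathbf J_zp(z,\mu)$ as $(z,\mu)\to(\bar z,0)$ lies in $\partial\Pi(\bar z)$.

### 2.2. Semismoothness

Put
$$m_{\bar z}(\rho)=\sup\big\{\|\Pi(y)-\Pi(\bar z)-\mathbf J\Pi(y)(y-\bar z)\|:\ y\in D,\ \|y-\bar z\|\le\rho\big\}.$$
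Clearly $m_{\bar z}(\rho)\le2\rho$. The projector is *semismooth* at $\bar z$ if it is directionally differentiable there and $m_{\bar z}(\rho)=o(\rho)$. It is *$\gamma$-order semismooth*, for $\gamma\in(0,1]$, if moreover $m_{\bar z}(\rho)=O(\rho^{1+\gamma})$. The case $\gamma=1$ is *strong semismoothness*.

The same definitions apply to any locally Lipschitz map. Strong semismoothness is preserved by composition [8]. It also passes from a locally bi-Lipschitz homeomorphism to its inverse [13].

For $\sigma>0$, $y\in\mathbb E$, and $0\preceq V\preceq I$, define
$$y^\sigma=\Pi(y)+\sigma(y-\Pi(y)),\qquad T_\sigma(V)=V+\sigma(I-V),\qquad \Phi_\sigma(V)=T_\sigma(V)^{-1}V.$$

**LEMMA 2.1.** *Let $y\in D$ and $V=\mathbf J\Pi(y)$. Then $0\preceq V\preceq I$ and $V(y-\Pi(y))=0$. Moreover, $y^\sigma\in D$ and $\mathbf J\Pi(y^\sigma)=\Phi_\sigma(V)$.*

*Proof.* Both $\Pi$ and $I-\Pi$ are gradients of convex functions, and $\Pi(y^\sigma)=\Pi(y)$ for all $\sigma>0$. This gives the first assertion. The map $y\mapsto y^\sigma$ has the Lipschitz inverse $y\mapsto y^{1/\sigma}$, and it has the invertible derivative $T_\sigma(V)$ at $y$. Its inverse is therefore differentiable at $y^\sigma$, and the chain rule gives the rest. ∎

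**PROPOSITION 2.2.** *If the smoothing defined by some barrier approximates superlinearly (respectively, with order $1+\gamma$) at $\bar z$, then $m_{\bar z}(\rho)=o(\rho)$ (respectively, $O(\rho^{1+\gamma})$).*

*Proof.* Suppose $\|\mathcal R_{\bar z}(z,\mu)\|\le\epsilon\|z-\bar z\|+C\mu$ for $\|z-\bar z\|\le\rho$ and small $\mu$. Let $y=\bar z+v\in D$ with $\|v\|\le\rho$. We have
$$\frac{d}{d\lambda}\,\frac{p(\bar z+\lambda v,\mu)-\Pi(\bar z)}{\lambda}=-\frac{\mathcal R_{\bar z}(\bar z+\lambda v,\mu)}{\lambda^2}.$$
Integrate over $[\lambda,1]$, let $\mu\to0$, divide by $1-\lambda$, and let $\lambda\to1$. This gives $\|\Pi(y)-\Pi(\bar z)-\mathbf J\Pi(y)v\|\le\epsilon\|v\|$. Hence $m_{\bar z}(\rho)\le\epsilon\rho$, and both claims follow. ∎

### 2.3. Self-concordant barriers

A barrier $f$ is *self-concordant* if it is $C^3$, has parameter at most some $\vartheta<\infty$, and satisfies $|D^3f(x)(\xi,\xi,\xi)|\le2(\nabla^2f(x)[\xi])^{3/2}$. These conditions are affinely invariant. By [14, Theorem 2.1.1 and Proposition 2.3.2], the following hold for $x\in\operatorname{int}X$.

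- **(S1)** If $x+\xi\notin\operatorname{int}X$, then $\nabla^2f(x)[\xi]\ge1$.
- **(S2)** If $x+\xi\in X$, then $\langle\nabla f(x),\xi\rangle\le\vartheta$.
- **(S3)** If $x\pm\xi\in X$, then $\nabla^2f(x)[\xi]\le(1+3\vartheta)^2$.

## 3. A barrier for every closed convex set

After a translation, we may fix $\delta\in(0,1]$ with $2\delta\mathbb B\subseteq X$. Let $\operatorname{av}$ denote the average over $\omega$ with respect to an even $C^\infty$ probability density supported in $\mathbb B$. For $w,x\in\mathbb E$ and $0<\tau<1$, define
$$e(w,\tau)=\tfrac12\operatorname{av}\operatorname{dist}\big(w+\tau\omega,(1-\tau)X\big)^2,$$
$$\Psi(x,\tau)=\max_{s\in\mathbb E}\Big\{e(x+s,\tau)-\frac{1+\delta\tau}{2}\|s\|^2\Big\}-\frac{\delta\tau}{2}(1-2\tau). \tag{3.1}$$
For $x\in\operatorname{int}X$, let
$$\phi(x)=\max\{\tau\in(0,1):\Psi(x,\tau)\le0\},\qquad f(x)=-\log\phi(x). \tag{3.2}$$

**PROPOSITION 3.1.** *The function $\phi$ is well defined, concave, and $C^\infty$, and $x+\delta\phi(x)\mathbb B\subseteq X$. Consequently, $f$ is a $C^\infty$ barrier with parameter at most $1$.*

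*Proof.* With $y=(w+\tau\omega)/(1-\tau)$, the distance in the definition of $e$ equals $(1-\tau)\operatorname{dist}(y,X)$. This is a perspective function, so $e$ is jointly convex. Using $y$ as the variable of integration shows that $e$ is $C^\infty$. Also
$$\nabla_we=(1-\tau)\operatorname{av}\,(y-\Pi(y)),\qquad \nabla^2_we=I-\operatorname{av}\mathbf J\Pi(y)\preceq I. \tag{3.3}$$
The maximand in (3.1) is thus strongly concave in $s$, and $\Psi$ is $C^\infty$ by the implicit function theorem. For fixed $s$ the maximand is convex in $(x,\tau)$, so $\Psi$ is convex.

Half the squared distance to a convex set is convex with a $1$-Lipschitz gradient. Since $\operatorname{av}\omega=0$, averaging increases it by an amount between $0$ and $\tau^2/2$. Carrying out the maximization without the averaging, we obtain
$$0\le\Psi(x,\tau)+\frac{\delta\tau}{2}(1-2\tau)-\frac{1+\delta\tau}{2\delta\tau}\operatorname{dist}(x,(1-\tau)X)^2\le\frac{\tau^2}{2}.$$

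If $\Psi(x,\tau)\le0$, it follows that $\tau\le\frac12$ and $\operatorname{dist}(x,(1-\tau)X)\le\delta\tau$. Then
$$x+\delta\tau\mathbb B\subseteq(1-\tau)X+2\delta\tau\mathbb B\subseteq X.$$
If $x\in\operatorname{int}X$, then $\Psi(x,\tau)<0$ for all small $\tau$. So $\phi(x)$ is a zero of the convex function $\Psi(x,\cdot)$ at which $\Psi_\tau>0$. The implicit function theorem shows that $\phi$ is $C^\infty$.

Finally, $\phi$ is concave because $\{\Psi\le0\}$ is convex. Hence $\nabla^2f=-\nabla^2\phi/\phi+\nabla f\nabla f^T\succeq\nabla f\nabla f^T$. ∎

### 3.1. The Hessian near the boundary

Fix $\bar x\in\operatorname{bd}X$. To each $x\in\operatorname{int}X$ we attach $\tau=\phi(x)$, the maximizer $s$ in (3.1), and
$$y=y(\omega)=\frac{x+s+\tau\omega}{1-\tau},\qquad \bar V=\operatorname{av}\mathbf J\Pi(y).$$
By Proposition 3.1, $\tau\le\|x-\bar x\|/\delta$.

**LEMMA 3.2.** *As $x\to\bar x$, uniformly in $\omega\in\mathbb B$,*
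$$\|s\|=1+O(\tau),\qquad \Pi(y)=x+O(\tau),\qquad y-\Pi(y)=s+O(\tau). \tag{3.4}$$
*Moreover, $s=t\nabla f(x)$ for some $t\asymp\tau$, and $P=(I+t\nabla^2f(x))^{-1}$ satisfies*
$$P=\bar V+O(\tau),\qquad \bar V+\tau I\preceq CP. \tag{3.5}$$

*Proof.* Write $a=1+\delta\tau$. We proceed in three steps.

(1) Let $s_\omega=(1-\tau)(y-\Pi(y))$. By (3.3), stationarity in (3.1) reads $\operatorname{av}s_\omega=as$. Since $I-\Pi$ is nonexpansive, $\|s_\omega-as\|\le2\tau$. Therefore
$$2e(x+s,\tau)=\operatorname{av}\|s_\omega\|^2=a^2\|s\|^2+O(\tau^2).$$
The equation $\Psi(x,\tau)=0$ becomes $a\delta\tau\|s\|^2=\delta\tau+O(\tau^2)$, and (3.4) follows. By Lemma 2.1, $\mathbf J\Pi(y)s_\omega=0$, so
$$\bar Vs=O(\tau). \tag{3.6}$$

Let $\nu=\nabla\phi(x)=-as/\Psi_\tau$. The concave function $\phi$ is positive on the open ball of radius $\delta\tau$ about $x$, so $\|\nu\|\le1/\delta$. Concavity also gives $\phi(0)\le\tau-\langle\nu,x\rangle$, which bounds $\|\nu\|$ away from zero. Thus $\|\nu\|\asymp1$ and $\Psi_\tau\asymp1$. As $\nabla f(x)=-\nu/\tau$, we have $s=t\nabla f(x)$ with $t=\tau\Psi_\tau/a\asymp\tau$.

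(2) For $\xi\in\mathbb E$, put $\lambda=\langle\nu,\xi\rangle$. Differentiating $\Psi(x,\phi(x))=0$ twice gives
$$t\nabla^2f(x)[\xi]=\frac1a\nabla^2\Psi[(\xi,\lambda)]+\frac{\Psi_\tau}{a\tau}\lambda^2 .$$
The second differential of the maximum in (3.1) is the second differential of the maximand, maximized over the increment of $s$. Writing this increment as $v-\xi$, we get
$$\nabla^2\Psi[(\xi,\lambda)]=\max_v\Big\{(I-\bar V)[v]+2\lambda\langle e_{w\tau},v\rangle-a\|v-\xi\|^2-2\delta\lambda\langle s,v-\xi\rangle\Big\}+(e_{\tau\tau}+2\delta)\lambda^2 .$$
The derivatives $e_{w\tau}$ and $e_{\tau\tau}$ are bounded. Indeed, for bounded $w$ and $0\le\tau\le\frac34$, the function $\frac12(1-\tau)^2\operatorname{dist}(y,X)^2$ has a Lipschitz gradient in $(w,\tau)$, uniformly in $\omega$.

Set $W=(\bar V+\delta\tau I)/a$ and $b=(e_{w\tau}-\delta s)/a$. Maximizing over $v$ and using $\langle s,\xi\rangle=-\Psi_\tau\lambda/a$, we find
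$$P^{-1}[\xi]=W^{-1}[\xi+\lambda b]+\kappa\lambda^2,\qquad\kappa=\frac{\Psi_\tau}{a\tau}+O(1)\asymp\frac1\tau . \tag{3.7}$$
Here $b=O(1)$ and $W\succeq(\delta\tau/a)I$. By (3.6), $W\nu=O(\tau)$.

(3) Let $\xi=P\zeta$ with $\|\zeta\|=1$, and let $v=W^{-1}(\xi+\lambda b)$. By (3.7), $\zeta=v+\alpha\nu$ with $\alpha=\langle b,v\rangle+\kappa\lambda$. Hence
$$\xi=W\zeta-\alpha W\nu-\lambda b .$$
With $c=1+\langle b,\nu\rangle$, the definitions of $\alpha$ and $\lambda$ become
$$c\alpha-\kappa\lambda=\langle b,\zeta\rangle,\qquad W[\nu]\,\alpha+c\lambda=\langle W\nu,\zeta\rangle .$$
The determinant $c^2+\kappa W[\nu]$ is bounded away from zero. Cramer's rule gives $\alpha=O(1)$ and $\lambda=O(\tau)$. Therefore $P=W+O(\tau)=\bar V+O(\tau)$.

By (3.7) we also have $P^{-1}=O(1/\tau)$, that is, $\tau I\preceq CP$. Together these prove (3.5). ∎

### 3.2. Superlinear approximation

**THEOREM 3.3.** *Let $X$ be a closed convex set with nonempty interior. Let $p$ be the smoothing defined by the barrier (3.2), and let $\bar z\in\mathbb E$.*

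1. *The smoothing $p$ approximates superlinearly at $\bar z$ if and only if $m_{\bar z}(\rho)=o(\rho)$. In particular, it does so if $\Pi$ is semismooth at $\bar z$.*
2. *Suppose $m_{\bar z}(\rho)=O(\rho^{1+\gamma})$ with $\gamma\in(0,1]$. Then $p$ approximates at $\bar z$ with order $1+\gamma$ if $\bar z\notin\operatorname{bd}X$, and with order $1+\gamma/2$ if $\bar z\in\operatorname{bd}X$.*
3. *Suppose $\bar\sigma=\operatorname{dist}(\bar z,X)>0$. Then every limit point of $\mathbf J_zp$ at $(\bar z,0)$ has the form $\Phi_{\bar\sigma}(V)$ with $V\in\partial\Pi(\bar z^{1/\bar\sigma})$. In particular, $p$ is Jacobian consistent at all points at distance $1$ from $X$.*

*Proof.* Necessity in part 1 is Proposition 2.2. If $\bar z\in\operatorname{int}X$, then $\mathcal R_{\bar z}(z,\mu)=O(\mu^2)$, and there is nothing more to prove. So assume that $\bar x=\Pi(\bar z)\in\operatorname{bd}X$.

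Let $(z,\mu)\to(\bar z,0)$. Write $\rho=\|z-\bar z\|$, $m=m_{\bar z}$, $x=p(z,\mu)$, and $J=\mathbf J_zp(z,\mu)$. Then $\|x-\bar x\|\le\rho+\mu$, so Lemma 3.2 applies to $x$. With $\sigma=\mu^2/t$, we have
$$z=x+\sigma s,\qquad J=\Phi_\sigma(P),\qquad \sigma\tau\asymp\mu^2,\qquad\sigma\to\operatorname{dist}(\bar z,X).$$
For almost every $\omega$, the point $y=y(\omega)$ lies in $D$. We write $V=\mathbf J\Pi(y)$.

*Case $\bar z\notin X$.* Here $\sigma\to\bar\sigma>0$, so $\tau=O(\mu^2)$. The maps $T_\sigma(V)$ and $T_\sigma(P)^{-1}$ are uniformly bounded. By (3.4), $y^\sigma=z+O(\mu^2)$ and $\Pi(y^\sigma)=x+O(\mu^2)$. Apply the definition of $m$ at $y^\sigma$, use Lemma 2.1, and multiply by $T_\sigma(V)$. This gives
$$\|T_\sigma(V)(x-\bar x)-V(z-\bar z)\|\le C\,m(\rho+C\mu^2)+C\mu^2 .$$

The vector on the left is an affine function of $V$. The same bound therefore holds with $\bar V$ in place of $V$, and then, by (3.5), with $P$. Multiplying by $T_\sigma(P)^{-1}$ yields
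$$\|\mathcal R_{\bar z}(z,\mu)\|\le C\,m(\rho+C\mu^2)+C\mu^2 .$$
This proves parts 1 and 2 in this case.

Also $y\to\bar z^{1/\bar\sigma}$ uniformly in $\omega$. Every limit point of $\bar V$, and hence of $P$, thus lies in $\partial\Pi(\bar z^{1/\bar\sigma})$. This proves part 3.

*Case $\bar z=\bar x$.* Here
$$\mathcal R_{\bar z}(z,\mu)=(I-J)(x-\bar x)-\mu^2J\nabla f(x).$$
The last term has norm at most $\mu$, because $\mu^2J\nabla f\nabla f^TJ\preceq J-J^2\preceq I$. Moreover, $(I-J)^2\preceq\mu^2\nabla^2f(x)\preceq\sigma P^{-1}$. By (3.5), every $v\in\mathbb E$ satisfies
$$\|(I-J)v\|^2\le C\sigma(\bar V+\tau I)^{-1}[v]. \tag{3.8}$$

The quantities $\tau$, $\sigma$, and $\|y^\sigma-\bar x\|$ are all at most $R=C(\rho+\mu)$. Put $\xi=\Pi(y)-\bar x$, $U=\Phi_\sigma(V)$, and $\zeta=T_\sigma(V)^{-1}\xi$. Lemma 2.1 and the definition of $m$ at $y^\sigma$ give $\|(I-U)\xi\|\le m(R)$. Since $V\zeta=U\xi$ and $\sigma\zeta=\sigma U\xi+(I-U)\xi$, we have
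$$\sigma V[\zeta]\le R^3+R\,m(R). \tag{3.9}$$

Now split
$$x-\bar x=v_1+v_2+v_3,\qquad v_1=\operatorname{av}V\zeta,\quad v_2=\operatorname{av}\,(I-U)\xi,\quad v_3=x-\operatorname{av}\Pi(y).$$
For $u=(\bar V+\tau I)^{-1}v_1$, the Cauchy–Schwarz inequality gives
$$\langle u,v_1\rangle^2\le\bar V[u]\operatorname{av}V[\zeta]\le\langle u,v_1\rangle\operatorname{av}V[\zeta].$$
So $(\bar V+\tau I)^{-1}[v_1]\le\operatorname{av}V[\zeta]$, and (3.8) and (3.9) bound $(I-J)v_1$. Next, $\|(I-J)v_2\|\le m(R)\le\sqrt{2R\,m(R)}$. Finally, $v_3=O(\tau)$, so (3.8) gives $\|(I-J)v_3\|^2\le C\sigma\tau\le C\mu^2$. Altogether,
$$\|\mathcal R_{\bar z}(z,\mu)\|\le C\big(\sqrt{R\,m(R)}+R^{3/2}+\mu\big).$$
This proves parts 1 and 2 in the remaining case. ∎

**REMARK 3.4.** Applying the construction to $X/d$ and scaling back replaces the distance $1$ in part 3 by any prescribed $d>0$.

## 4. Smoothing Newton continuation algorithm

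We consider the algorithm of Hayashi, Yamashita, and Fukushima [9] in the form of [4, Algorithm 4.2]. It applies damped Newton steps to
$$H(w,\mu,\varepsilon)=\big(x-p(x-y,\mu),\;F(x)+\varepsilon x-y\big),\qquad w=(x,y).$$
We need only the following features of its outer iterates, where $\beta,\kappa,\mu_0>0$ and $\eta\in(0,1)$ are constants.

- **(A1)** For $k\ge1$, we have $0<\mu_k,\varepsilon_k\le\min\{\kappa\|G^{\rm nat}(w_k)\|^2,\mu_0\eta^k\}$.
- **(A2)** $\|H(w_{k+1},\mu_k,\varepsilon_k)\|\le\beta\eta^k$.
- **(A3)** Let $\hat w_k$ be the result of one full Newton step for $H(\cdot,\mu_k,\varepsilon_k)$ from $w_k$. If $\hat w_k$ passes the test in (A2), then $w_{k+1}=\hat w_k$.

**THEOREM 4.1.** *Let $F$ be monotone and continuously differentiable. Suppose that the algorithm, run with the barrier (3.2), generates an infinite sequence with an accumulation point $w^*=(x^*,y^*)$. Put $\bar z=x^*-F(x^*)$ and $M=\mathbf JF(x^*)$. Assume that $\Pi$ is semismooth at $\bar z$, and that either*

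1. *$\langle v,Mv\rangle>0$ for all $v\ne0$, or*
2. *$\bar z\notin\operatorname{bd}X$ and $MV+I-V$ is nonsingular for every $V\in\partial_B\Pi(\bar z)$.*

*Then $x^*$ solves $VI(X,F)$, and $w_k\to w^*$ superlinearly.*

*If, in addition, $\Pi$ is $\gamma$-order semismooth at $\bar z$ and $\mathbf JF$ is $\gamma$-Hölder continuous near $x^*$, then the order of convergence is at least $1+\gamma$ when $\bar z\notin\operatorname{bd}X$, and at least $1+\gamma/2$ otherwise.*

Note that $\bar z\in\operatorname{bd}X$ only when $x^*\in\operatorname{bd}X$ and $F(x^*)=0$.

*Proof.* By (A1), (A2), and continuity, $G^{\rm nat}(w^*)=0$.

We first show that $\mathbf J_wH$ has a bounded inverse near $(w^*,0,0)$. By block elimination, it suffices that $MJ+I-J$ be nonsingular for each limit point $J$ of $\mathbf J_zp$ at $(\bar z,0)$. Suppose $(MJ+I-J)v=0$. Taking the inner product with $Jv$ gives
$$\langle Jv,MJv\rangle+(J-J^2)[v]=0 .$$
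Both terms are nonnegative, so both vanish. Under assumption 1 we get $Jv=0$, and then $v=0$.

Under assumption 2, the case $\bar z\in\operatorname{int}X$ is immediate because $J=I$. Otherwise, Theorem 3.3 gives $J=\Phi_{\bar\sigma}(\sum_i\lambda_iV_i)$, where the $\lambda_i>0$ sum to $1$ and $V_i\in\partial_B\Pi(\bar z^{1/\bar\sigma})$. Since $(J-J^2)v=0$, we can write $v=v_0+v_1$ with $Jv_0=0$ and $Jv_1=v_1$.

The map $\Phi_{\bar\sigma}$ preserves the eigenspaces for $0$ and $1$, and $0\preceq V_i\preceq I$. Hence $V_iv_0=0$ and $V_iv_1=v_1$ for each $i$. By Lemma 2.1, $U=\Phi_{\bar\sigma}(V_1)$ lies in $\partial_B\Pi(\bar z)$. It satisfies $Uv=Jv$, so $(MU+I-U)v=0$ and $v=0$.

The rest follows the argument of [4, Theorem 4.3]. Let $w_k$ be close to $w^*$, with $k\ge1$. By (A1), $\mu_k,\varepsilon_k=O(\|w_k-w^*\|^2)$. Theorem 3.3 and the bounded inverse therefore give
$$\|\hat w_k-w^*\|=o(\|w_k-w^*\|),$$
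with the stated orders under the additional assumptions. Since $H$ is locally Lipschitz, (A1) and (A2) then give
$$\|w_k-w^*\|\le2\|\hat w_k-w_k\|\le C\|H(w_k,\mu_k,\varepsilon_k)\|\le C\eta^k .$$
Also $\|H(\hat w_k,\mu_k,\varepsilon_k)\|=o(\|w_k-w^*\|)$. So $\hat w_k$ is accepted whenever $w_k$ lies in a fixed small ball about $w^*$. The sequence enters this ball, stays in it, and converges at the stated rate. ∎

## 5. An obstruction to self-concordance

**THEOREM 5.1.** *There is a closed convex set $X\subset\mathbb R^3$ with nonempty interior such that*

1. *$\Pi$ is strongly semismooth at every point;*
2. *for every self-concordant barrier on $X$, there is a point outside $X$ at which its smoothing does not approximate superlinearly.*

The set is a smooth epigraph with a small bump beside each gap of a Cantor set. The bumps are small enough to preserve semismoothness of the projector. Self-concordance forces a barrier to respond to them at points where the projector does not.

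### 5.1. The set

Choose $\theta\in C^\infty(\mathbb R)$ with $\theta=0$ on $(-\infty,0]$, $\theta''>0$ on $(0,1)$, $\theta''=0$ elsewhere, and $\theta'\le1$. Choose $\zeta\in C^\infty(\mathbb R,[0,1])$ equal to $1$ on $(-\infty,\frac23]$ and to $0$ on $[\frac34,\infty)$. For $c\in(0,1]$, put
$$B(v,r)=c\,\zeta(r)\,\theta(r-v^2),\qquad\Theta(v,r)=v^2+\theta(2r-1)+B(v,r).$$
The function $B$ is supported in $[-1,1]\times[0,\frac34]$.

We fix $c$ so small that $\Theta$ is convex. This is possible for the following reasons. For $r\le\frac23$, the Hessian of $v^2+c\,\theta(r-v^2)$ is
$$c\theta''\,(-2v,1)^T(-2v,1)+\operatorname{Diag}(2-2c\theta',0)\succeq0.$$
For $\frac23\le r\le\frac34$, the function $v^2+\theta(2r-1)$ is strongly convex. For $r\ge\frac34$, we have $B=0$.

Let $Z\subset[0,1]$ be the middle-thirds Cantor set. To a gap $\mathcal I=(t_{\mathcal I},t_{\mathcal I}+\ell_{\mathcal I})$ of length $\ell_{\mathcal I}=3^{-n}$, attach $\rho_{\mathcal I}=3^{-2n^2}\le\ell_{\mathcal I}^2$ and $r_{\mathcal I}(t)=(t-t_{\mathcal I})/\ell_{\mathcal I}$. Define
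$$\chi(t)=\sum_{\mathcal I}\rho_{\mathcal I}^4\,\theta(2r_{\mathcal I}(t)-1),\qquad b(u,t)=\sum_{\mathcal I}\rho_{\mathcal I}^4\,B\Big(\frac{u-\rho_{\mathcal I}}{\rho_{\mathcal I}^2},\,r_{\mathcal I}(t)\Big),$$
$$g(u,t)=u^2+\chi(t)+b(u,t),\qquad X=\{(u,t,h):h\ge g(u,t)\}.$$

The function $\chi$ is $C^\infty$. The summands of $b$ have disjoint supports and uniformly bounded Hessians. So $\nabla g$ is Lipschitz, and $g$ is $C^\infty$ off $\{0\}\times Z$. On $\mathbb R\times\mathcal I$, the function $g$ is a rescaled copy of $\Theta$ plus an affine function. For $t\notin[0,1]$, it is $u^2$ plus an affine function. Hence $\nabla^2g\succeq0$ almost everywhere, and $g$ is convex.

*Proof of part 1.* Let $w_0=(0,t_0)$ with $t_0\in Z$. Let $w=(u,t)$ lie in the support of the summand of $b$ for a gap $\mathcal I$, whose subscript we drop. Then $u\asymp\rho$ and
$$\nabla b=O(\rho^2),\qquad b_{ut},\,b_{tt}=O(\rho),\qquad b_{uu}=O(\min\{r,1-r\}^2)=O\big((t-t_0)^2/\ell^2\big).$$
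Since $\rho\le\ell^2$, it follows that
$$\|\nabla b(w)\|+\|\nabla^2b(w)(w-w_0)\|=O(\|w-w_0\|^2).$$
Off these supports, $\nabla b$ and its derivative vanish, because $\nabla b=O(u^2)$. Thus $\nabla g$ is strongly semismooth everywhere.

Consider $\Lambda(w,\lambda)=(w+\lambda_+\nabla g(w),\,g(w)-\lambda)$, where $\lambda_+=\max\{\lambda,0\}$. It is a strongly semismooth bijection of $\mathbb R^3$, and
$$\Pi(\Lambda(w,\lambda))=(w,\,g(w)+(-\lambda)_+).$$
This formula shows that $\Lambda^{-1}$ is locally Lipschitz. By the rules recalled in section 2.2, $\Lambda^{-1}$ and $\Pi$ are strongly semismooth. ∎

### 5.2. Self-concordant barriers on the set

For $t\in Z$, put $\bar x(t)=(0,t,\chi(t))$ and $\bar z(t)=\bar x(t)+(0,\chi'(t),-1)$. Then $\bar z(t)\notin X$ and $\Pi(\bar z(t))=\bar x(t)$.

*Proof of part 2.* Suppose that $f$ is self-concordant with parameter at most $\vartheta$, and that its smoothing approximates superlinearly at every $\bar z(t)$. We derive a contradiction in four steps.

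(1) *Uniformity.* For positive integers $j$ and $N$, let $Z_{j,N}$ be the set of $t\in Z$ such that
$$\|\mathcal R_{\bar z(t)}(z,\mu)\|\le\tfrac1j\|z-\bar z(t)\|+N\mu\quad\text{whenever }\|z-\bar z(t)\|<\tfrac1N,\ 0<\mu<\tfrac1N. \tag{5.1}$$
These sets are closed, and for each $j$ they cover $Z$. By Baire's theorem, some $Z_{j,N_j}$ has nonempty interior relative to $Z$.

We can therefore choose a gap $\mathcal I=\mathcal I_j$ with $N_j\rho_{\mathcal I}\le1/j$ such that the Cantor points $t_{\mathcal I}$ and $t_{\mathcal I}-\ell_{\mathcal I}/3$ both lie in $Z_{j,N_j}$. From now on, $\rho$ and $\ell$ refer to this gap, and $j\to\infty$.

(2) *Rescaling.* Define the affine maps
$$A_j(v,r,\eta)=\big(\rho+\rho^2v,\ \ t_{\mathcal I}+\ell r,\ \ \rho^2+2\rho^3v+\chi(t_{\mathcal I})+\ell\chi'(t_{\mathcal I})r+\rho^4\eta\big).$$
The interval $[t_{\mathcal I}-\ell,t_{\mathcal I}]$ contains only gaps shorter than $\mathcal I$. On it, $\chi''=o(\rho^4/\ell^2)$ and $b=o(\rho^4)$. So over the strip $|r|<1$, the set $A_j^{-1}X$ is the epigraph of a function that converges uniformly to $\Theta$.

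Let $Y=\{(v,r,\eta):|r|<1,\ \eta>\Theta(v,r)\}$ and $f_j=f\circ A_j$. By (S3) and the inequalities defining a self-concordant barrier, the first three derivatives of $f_j$ are bounded on each compact subset of $Y$, uniformly for large $j$. After subtracting constants and passing to a subsequence, $f_j\to\varphi$ in $C^2_{\rm loc}(Y)$. The limit $\varphi$ is convex. It satisfies (S1) for displacements that end on the graph of $\Theta$ over $|r|<1$, and (S2) for displacements that end in $Y$.

For $r\le0$ we have $\Theta=v^2$, so
$$\varphi_{\eta\eta}\ge(\eta-v^2)^{-2},\qquad-\vartheta(\eta-v^2)^{-1}\le\varphi_\eta\le0. \tag{5.2}$$
In particular, $\varphi_\eta$ increases strictly from $-\infty$ to $0$ on each vertical line.

(3) *A differential equation.* We claim that
$$\varphi_{vv}-\varphi_{v\eta}^2/\varphi_{\eta\eta}=-2\varphi_\eta\qquad\text{for }r\in\{0,-\tfrac13\}. \tag{5.3}$$
Fix $y=(v,r,\eta)\in Y$ with such an $r$. Put $t_j=t_{\mathcal I}+\ell r$, $x_j=A_jy$, $\lambda_j=-\partial_\eta f_j(y)$, and $\mu_j^2=\rho^4/\lambda_j$. Note that $\lambda_j\to-\varphi_\eta(y)>0$. The chain rule gives
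$$\mu_j^2\nabla f(x_j)=\big(2\rho+O(\rho^2),\ \chi'(t_{\mathcal I})+O(\rho^4/\ell),\ -1\big).$$
Let $z_j=x_j+\mu_j^2\nabla f(x_j)$ and $e_1=(1,0,0)$. Then $p(z_j,\mu_j)=x_j$, and
$$x_j=\bar x(t_j)+\rho e_1+O(\rho^2),\qquad z_j=\bar z(t_j)+3\rho e_1+O(\rho^2),\qquad\mu_j=O(\rho^2).$$
Since $N_j\rho\to0$, inequality (5.1) applies for large $j$. It shows that $J_j=\mathbf J_zp(z_j,\mu_j)$ satisfies $J_j[e_1]\to\frac13$.

On the other hand, $1/J_j[e_1]$ is the minimum of $J_j^{-1}[\xi]$ subject to $\xi_1=1$. Write $\xi=\rho^{-2}\mathbf JA_j\,(1,\alpha,\beta)$. The quantity to be minimized is
$$1+\Big(\frac{\ell\alpha}{\rho^2}\Big)^2+\Big(2\rho+\chi'(t_{\mathcal I})\frac{\ell\alpha}{\rho^2}+\rho^2\beta\Big)^2+\frac{1}{\lambda_j}\nabla^2f_j(y)[(1,\alpha,\beta)] .$$
Taking $\alpha=0$ and $\beta$ fixed bounds the minimum from above. At the minimizers we then have $\alpha\to0$, and $\beta$ is bounded because $\varphi_{\eta\eta}>0$. The minimum therefore tends to
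$$1+\frac{\min_\beta\nabla^2\varphi(y)[(1,0,\beta)]}{-\varphi_\eta(y)}.$$
This limit equals $3$, which is (5.3).

(4) *The contradiction.* For $\lambda>0$ and $r\in\{0,-\frac13\}$, let
$$\Gamma_r(v)=\min_{\eta>v^2}\{\lambda\eta+\varphi(v,r,\eta)\}.$$
By (5.2), the minimizer is unique and satisfies $\eta-v^2\le\vartheta/\lambda$. By (5.3), $\Gamma_r''=2\lambda$. Hence $\Delta=\Gamma_0-\Gamma_{-1/3}$ is an affine function of $v$.

Let $d(v,\eta)=\varphi(v,0,\eta)-\varphi(v,-\frac13,\eta)$. For $v=\pm1$ and $\eta>1$, the point $(v,\frac13,\eta)$ lies in $Y$. Convexity and (S2) give $d(v,\eta)\le\frac13\varphi_r(v,0,\eta)\le\vartheta$. Thus $\Delta(\pm1)\le\vartheta$, and so $\Delta(0)\le\vartheta$ for every $\lambda$.

For small $\eta>0$, let $r_\eta>0$ solve $\Theta(0,r_\eta)=\eta$. Then $r_\eta\to0$ as $\eta\to0$. By (S1), $\varphi_{rr}(0,r,\eta)\ge(r_\eta-r)^{-2}$. By (S2), $\varphi_r(0,-\frac13,\eta)\ge-3\vartheta$. Taylor's formula gives
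$$d(0,\eta)\ge-\vartheta+\int_0^{1/3}\frac{r\,dr}{(r_\eta+r)^2}\to\infty\qquad\text{as }\eta\to0.$$
But $\Delta(0)\ge d(0,\eta)$ for the minimizer $\eta\le\vartheta/\lambda$ that defines $\Gamma_0(0)$. Letting $\lambda\to\infty$ contradicts $\Delta(0)\le\vartheta$. ∎

## 6. An obstruction to Jacobian consistency

Write $u=(u_0,u_1,u_2)$, and let $e_0,e_1,e_2,e_h$ be the coordinate vectors of $\mathbb R^3\times\mathbb R$. Define
$$K=\{u:2|u_1|\le u_0,\ 2|u_2|\le u_0\},\qquad q(u)=\tfrac12(u_1^2+u_2^2),$$
$$X=\{(u,h):u\in K,\ h\ge q(u)\}.$$
For $t>0$, the point $\bar z_t=(0,-t)$ projects to the origin.

**THEOREM 6.1.** *No barrier on this set, with finite parameter or not, defines a smoothing that is Jacobian consistent at both $\bar z_{1/200}$ and $\bar z_{100}$.*

*Proof.* We proceed in three steps.

(1) *The generalized Jacobian.* For $z=(w,\eta)$ with $\eta<0$, we have $\Pi(z)=(u,q(u))$, where $u$ minimizes the strongly convex function $\frac12\|u-w\|^2+\frac12(q(u)-\eta)^2$ over $K$. This $u$ also minimizes that function over the span of the smallest face of $K$ containing $u$. So near $\bar z_t$, the projector is a continuous selection of smooth maps indexed by the faces of $K$. By [17, Proposition 4.3.1], $\partial\Pi(\bar z_t)$ lies in the convex hull of their Jacobians at $\bar z_t$.

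Put $Q=\operatorname{Diag}(1,1+t,1+t)$ and $d=(1+t)/4$. Linearizing the optimality conditions shows that these Jacobians are $Q^{-1/2}PQ^{-1/2}\oplus0$. Here $P$ is the orthogonal projector onto the span of a face of $Q^{1/2}K=\{u:|u_1|,|u_2|\le\sqrt d\,u_0\}$.

For a matrix $V$, let $\alpha=V_{00}$ and $\beta=\frac{1+t}{2}(V_{11}+V_{22})$. Faces of dimension $0,1,2,3$ give, respectively,
$$(\alpha,\beta)=(0,0),\quad\Big(\frac1{1+2d},\frac d{1+2d}\Big),\quad\Big(\frac1{1+d},\frac{1+2d}{2+2d}\Big),\quad(1,1).$$
Since $d\ge\frac14$, every $V\in\partial\Pi(\bar z_t)$ satisfies
$$Ve_h=0,\qquad1-\beta\le3(1-\alpha),\qquad\beta\le(1+d)\alpha. \tag{6.1}$$

(2) *A Hessian with a prescribed eigenvector.* Let $f$ be any barrier on $X$. Let $\tilde f=f+\frac12\|\cdot\|^2+c$, with $c$ chosen so that $\tilde f\ge0$. For $u\in\operatorname{int}K$, put
$$g_\mu(u)=\min_{h>q(u)}\{h+\mu^2\tilde f(u,h)\},$$
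and let $h_\mu(u)$ be the minimizer. Then $g_\mu$ is a barrier on $K$, and $q\le h_\mu\le g_\mu$. As $\mu\to0$, we have $g_\mu\to q$ pointwise on $\operatorname{int}K$. By convexity, the functions and their gradients converge uniformly on compact subsets.

Following the idea used by Nesterov and Todd [15] to obtain scaling points, we minimize
$$\psi_\mu(u)=4u_0-\partial_0g_\mu(u)\qquad\text{over }K_1=\{u\in\operatorname{int}K:u_0\le1\}.$$
The set $K_1+e_0$ is relatively compact in $\operatorname{int}K$, and $q(u+e_0)=q(u)$. So, uniformly on $K_1$,
$$\psi_\mu(u)\ge4u_0+g_\mu(u)-g_\mu(u+e_0)=4u_0+\big(g_\mu(u)-q(u)\big)+o(1).$$
In particular, $\psi_\mu$ tends to $+\infty$ at $\operatorname{bd}K$, and it has a minimizer $u_\mu\in K_1$.

For each fixed $\epsilon\in(0,1)$, we have $\psi_\mu(\epsilon e_0)\to4\epsilon$. It follows that $u_\mu\to0$, $g_\mu(u_\mu)\to0$, and $\partial_0g_\mu(u_\mu)\to0$. For $v\in\operatorname{int}K$ and $\epsilon>0$, convexity gives
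$$\langle\nabla g_\mu(u_\mu),v\rangle\le\frac{g_\mu(u_\mu+\epsilon v)-g_\mu(u_\mu)}{\epsilon}\to\epsilon\,q(v).$$
Taking $v=e_0\pm\frac14e_i$ for $i=1,2$, and letting $\epsilon\to0$, we get $\nabla g_\mu(u_\mu)\to0$.

Thus $x_\mu=(u_\mu,h_\mu(u_\mu))\to0$ and $\mu^2\nabla\tilde f(x_\mu)=(\nabla g_\mu(u_\mu),-1)\to(0,-1)$. For small $\mu$, the point $u_\mu$ is interior to $K_1$, so $\nabla\psi_\mu(u_\mu)=0$. This says that $H_\mu=\nabla^2g_\mu(u_\mu)$ satisfies $H_\mu e_0=4e_0$. Along a sequence $\mu\to0$, its other two eigenvalues converge to some $\lambda_1,\lambda_2\in[0,\infty]$.

(3) *Two incompatible conditions.* Fix $t>0$, and let $z_\mu=x_\mu+t\mu^2\nabla f(x_\mu)$. Then $z_\mu\to\bar z_t$, and $\mathbf J_zp(z_\mu,\sqrt t\,\mu)$ differs by $O(\mu^2)$ from $J=(I+t\mu^2\nabla^2\tilde f(x_\mu))^{-1}$.

Suppose that $p$ is Jacobian consistent at $\bar z_t$. Then $Je_h\to0$, so
$$(J^{-1}-e_he_h^T)^{-1}=J+\frac{Je_he_h^TJ}{1-J[e_h]}=J+o(1).$$
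The matrix $H_\mu$ is the Schur complement of the last diagonal entry in $\mu^2\nabla^2\tilde f(x_\mu)$. The upper $3\times3$ block of the left-hand side is therefore $(I+tH_\mu)^{-1}$. Hence the inequalities in (6.1) hold with
$$\alpha=\frac1{1+4t},\qquad\beta=\frac{1+t}{2}\Big(\frac1{1+t\lambda_1}+\frac1{1+t\lambda_2}\Big).$$
The numbers $\lambda_1,\lambda_2$ do not depend on $t$. Let $S=\lambda_1+\lambda_2$.

For $t=1/200$, the first inequality gives $1-\beta\le12t$, and hence
$$\frac{tS}{1+tS}\le\sum_{i=1}^2\frac{t\lambda_i}{1+t\lambda_i}\le26t=0.13 .$$
So $S<30$. For $t=100$, convexity then gives
$$\beta\ge\frac{101}{1+50S}>\frac{101}{1501}>\frac{105}{1604}=(1+d)\alpha .$$
This violates the second inequality. ∎

## 7. Conclusion

Every closed convex set with nonempty interior has one barrier whose smoothing approximates superlinearly at every point where any barrier can do so. Off the boundary of the set, it also attains the order of semismoothness of the projector. In general, such a barrier cannot be taken self-concordant, and Jacobian consistency at all points may be unattainable by any barrier.

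Two questions remain open.

1. At boundary points, Theorem 3.3 gives only the order $1+\gamma/2$. We do not know whether some barrier always attains $1+\gamma$ at all points simultaneously.
2. The proof of Theorem 6.1 uses both a nonsimplicial corner and a curved constraint. Does every polyhedron have a barrier whose smoothing is Jacobian consistent at all points?
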